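# Online Learning with Switching Costs in Slowly Varying Environments via Anchored Frank-Wolfe Steps: Minimax Dynamic Regret and Applications to Control

Claude

*Autonomous unpublished manuscript*

## Abstract

When changing decisions is free, an online learner profits from slowly varying losses: its regret scales with the square root of the gradient variation $D_T$ instead of the horizon $T$. When changing decisions is costly, the known guarantees for general convex losses remain of order $\sqrt T$ unless the gradients themselves are small. We determine what slow variation is worth under switching costs. Specifically, we find the minimax dynamic regret jointly in the horizon, the gradient variation $D_T$, the loss variation $V_T$, and the comparator's path length, with no logarithmic gap. Against a fixed comparator, it is $\Theta(\min\{T^{3/8}D_T^{1/8},(TV_T)^{1/3}\})$. One deterministic algorithm attains the rate without knowing the variations or the path length. It builds on the use of Frank-Wolfe steps for learning with memory by Zhou, Xu, and Tzoumas, and applies these steps around a slowly moving anchor. We apply the algorithm to online learning with memory and to non-stochastic control, where it has optimal $O(T^{1/3})$ regret when the costs and disturbances have bounded total variation.

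## 1 Introduction

In Online Convex Optimization (OCO) with switching costs, also called *smoothed OCO*, an optimizer picks $x_t$ from a convex set $\mathcal X$ at each step $t=1,\dots,T$. It then learns a convex loss $f_t$ and pays $f_t(x_t)+\lambda\|x_t-x_{t-1}\|$. The model describes server provisioning and trading with fees, and it is the standard route to OCO with memory and online control (Anava et al., 2015; Agarwal et al., 2019).

The *dynamic regret* against comparators $v_1,\dots,v_T\in\mathcal X$ is

$$\mathrm{Reg}_T=\sum_{t=1}^T\big(f_t(x_t)+\lambda\|x_t-x_{t-1}\|\big)-\sum_{t=1}^Tf_t(v_t).\tag{1}$$

Its worst-case order is $\sqrt{T(1+C_T)}$, where $C_T$ is the comparators' path length (L. Zhang et al., 2021). But workloads, prices, and disturbances often drift slowly. For $\lambda=0$, this can be exploited: $T$ can essentially be replaced by the gradient variation $D_T$ (Chiang et al., 2012; Zhao et al., 2020). For $\lambda>0$, three challenges arise:

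- **Challenge I: Predicting the Next Loss Is Not Enough.** Gradient-variation bounds rest on using $f_{t-1}$ as a forecast of $f_t$. With switching costs, even a perfect forecast of $f_t$ leaves the worst-case rate unchanged (L. Zhang et al., 2021).
- **Challenge II: The Horizon Cannot Disappear.** Regret with switching costs cannot be bounded through the quadratic variation of the losses alone (Gofer, 2014). To our knowledge, how much dependence on $T$ must remain has been open.
- **Challenge III: Adaptation Is Itself Costly.** The variations and the path length are unknown in advance. The usual meta-learner for unknown parameters adds a term of order $\sqrt T$, which would erase any gain.

These challenges lead to the following need.

**Need.** *We need to know the smallest regret achievable under switching costs when the losses vary slowly, and we need an algorithm that achieves it without being told how slowly they vary.*

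We use the three customary measures of change. Set $f_0\equiv0$. Let $\delta_t$ be the oscillation (maximum minus minimum) of $f_t-f_{t-1}$ on $\mathcal X$, and let $\sigma_t$ be its Lipschitz constant. The *loss variation*, *gradient variation*, and *path length* are

$$V_T\triangleq\sum_{t=1}^T\delta_t,\qquad D_T\triangleq\sum_{t=1}^T\sigma_t^2,\qquad C_T\triangleq\sum_{t=2}^T\|v_t-v_{t-1}\|.$$

We have $\delta_t\le2\sup_x|f_t(x)-f_{t-1}(x)|$ and, for differentiable losses, $\sigma_t\le\sup_x\|\nabla f_t(x)-\nabla f_{t-1}(x)\|$. Our upper bounds therefore also hold when the variations are defined by these suprema.

**Table 1. Dynamic regret for convex losses.** The diameter, the Lipschitz and smoothness constants, and $\lambda$ are fixed, and $V_T,D_T\ge1$. Here $g_t$ is the observed gradient, and $\bar D_T$ is a gradient variation along the iterates.

| Reference | Switching cost or memory | Regret rate |
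|---|---|---|
| Zhao et al. (2020), smooth losses | No | $O\big(\sqrt{(1+C_T+D_T)(1+C_T)}\big)$ |
| L. Zhang et al. (2021, 2026); Zhao et al. (2022) | Yes | $O\big(\sqrt{T(1+C_T)}\big)$ |
| Zhou et al. (2023), projection-free | Yes | $O\big(\sqrt{T(1+V_T+\bar D_T+C_T)}\big)$ |
| Qiu et al. (2026); Jacobsen et al. (2026) | Yes | $\tilde O\big(\sqrt{(1+C_T)\sum_t(\lVert g_t\rVert^2+\lVert g_t\rVert)}\big)$ |
| This paper (Theorems 2 and 3) | Yes | Eq. (2), with a matching lower bound |

**Contributions.** We show that the minimax dynamic regret is

$$\Theta\Big(\min\Big\{\sqrt{1+C_T}\;T^{3/8}D_T^{1/8},\ \ \big((1+C_T)\,TV_T\big)^{1/3},\ \ T^{3/4}D_T^{1/4},\ \ \sqrt{TV_T}\Big\}\Big).\tag{2}$$

This rate is never worse than $\sqrt{T(1+C_T)}$, and it is of smaller order whenever $D_T=o(T)$.

- *Algorithmic Contributions.* We give a base-learner that uses one gradient and one projection per step on smooth losses, or one proximal step on nonsmooth losses (Theorem 1). A meta-algorithm over such base-learners attains (2) without knowing $V_T$, $D_T$, or $C_T$ (Theorem 2). We apply it to learning with memory and to control (Section 6).
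- *Technical Contributions.* Zhou et al. (2023) use one Online Frank-Wolfe (OFW) update, $x_{t+1}=(1-\eta)x_t+\eta s_t$, for two purposes. It contracts the optimality gap, up to the change in the loss, and it limits movement to a fraction $\eta$ of the diameter. Both effects are measured at the scale of the whole domain, which keeps their bound at $\sqrt T$ or above. We localize both effects around an anchor, so that the decision's advantage over the anchor pays for its movement. We also show that the same update keeps the meta-learner's losses small. Finally, one family of linear losses proves that all four branches of (2) are tight (Theorem 3).

## 2 Related Work

We discuss variation bounds, then switching costs, and then the origins of our techniques.

**Variation Bounds without Switching Costs.** Gradient-variation regret is due to Chiang et al. (2012). It was extended to dynamic regret by Jadbabaie et al. (2015) and Zhao et al. (2020); see Yu and Zhao (2026) for recent work. Besbes et al. (2015) introduced budgets on $V_T$. Kalhan et al. (2021) and Wan et al. (2023) bound the dynamic regret of OFW in terms of $V_T$, the latter by $O(\sqrt{T(1+V_T)})$ for smooth losses. The last two branches of (2) are tracking bounds of this familiar kind. The first two branches are the main new upper bounds.

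**OCO with Switching Costs or Memory.** The worst-case rate is attained by L. Zhang et al. (2021, 2026), Zhao et al. (2022), and Mhaisen and Iosifidis (2026). The strongest data-dependent results we know depend on the *sizes* of the gradients (Gofer, 2014; Qiu et al., 2026; Jacobsen et al., 2026). These results can be better than ours when gradients are small, but they do not register slow change. For example, for linear losses with $g_t=(\cos(t/\sqrt T),\sin(t/\sqrt T))$, they give static regret of order $\sqrt T$, whereas $D_T\le2$ and (2) gives $T^{3/8}$. Faster rates are known under strong convexity (Li et al., 2018), which we do not assume.

**Origins of the Techniques.** From Zhou et al. (2023) we take the double use of the Frank-Wolfe step and the pool of such learners. Keeping a regularizer inside the oracle call is the generalized conditional gradient method (Bach, 2015). Exponentially averaged proximal centers appear in offline optimization (J. Zhang and Luo, 2020). Charging base-learners' movement inside Hedge (Freund and Schapire, 1997) is due to L. Zhang et al. (2021) and Zhao et al. (2022). That Hedge moves in proportion to its own loss goes back to Blum and Burch (2000). Blocks of random signs are standard in switching-cost lower bounds (Altschuler and Talwar, 2018). We prove everything that we use.

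## 3 Problem Formulation

All vector norms are Euclidean unless marked otherwise.

**Problem 1 (OCO with Switching Costs).** A horizon $T$, a weight $\lambda>0$, and a point $x_0\in\mathcal X$ are given. At each step, the optimizer chooses $x_t\in\mathcal X$ and then receives feedback on $f_t$. The goal is to make (1) small for all comparator sequences simultaneously.

**Assumption 1 (Bounded Domain).** The set $\mathcal X\subset\mathbb R^d$ is convex and compact, with diameter at most $D$.

**Assumption 2 (Convex Lipschitz Losses).** Each $f_t$ is convex and $G$-Lipschitz on $\mathcal X$.

**Assumption 3 (Feedback).** One of the following holds.

- (a) Each $f_t$ has an $L$-Lipschitz gradient, and after step $t$ the optimizer can evaluate $f_t$ and $\nabla f_t$ at points of $\mathcal X$.
- (b) The function $f_t$ is revealed after step $t$. No smoothness is required, and we set $L=0$.

**Definition 1 (Local Model).** The model of $f_t$ at a learner's decision $x_t$ is $h_t(x)\triangleq f_t(x_t)+\langle\nabla f_t(x_t),x-x_t\rangle$ in case (a), and $h_t\triangleq f_t$ in case (b). In both cases $h_t$ is convex and

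$$h_t(x)\le f_t(x)\le h_t(x)+\tfrac L2\|x-x_t\|^2\quad\text{for all }x\in\mathcal X.\tag{3}$$

## 4 Meta-AFW Algorithm for OCO with Switching Costs

Section 4.1 gives the base-learner, and Section 4.2 removes the need to tune it.

### 4.1 The Anchored Frank-Wolfe (AFW) Algorithm

**Theorem 1 (Dynamic Regret Bound of AFW).** *Let $0<\eta\le1/2$, $\mu>0$, and $\mu\ge2L\eta$. Under Assumptions 1–3, Algorithm 1 satisfies, for every comparator sequence,*

$$\mathrm{Reg}_T\le\min\Big\{\frac{3\mu D(D+2C_T)}{\eta},\,\mu D^2T\Big\}+\frac{\lambda^2\eta^2T}{2\mu}+\min\Big\{\frac{4V_T}{\eta},\,\frac{12D_T}{\mu\eta^2}\Big\}.\tag{4}$$

The proof is in Appendix A. AFW keeps two running averages of the same oracle answers: the decision $x_t$ and a slower anchor $z_t$.

> **Algorithm 1: AFW.**
> **Input:** step size $\eta$; anchor strength $\mu$.
> 1. Set $x_1=z_1=x_0$.
> 2. For $t=1,\dots,T$, execute lines 3–6.
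> 3. Play $x_t$ and form the model $h_t$.
> 4. Compute $s_t=\arg\min_{s\in\mathcal X}\ h_t(s)+\frac\mu2\|s-z_t\|^2$.
> 5. Set $x_{t+1}=(1-\eta)x_t+\eta s_t$.
> 6. Set $z_{t+1}=(1-\frac\eta6)z_t+\frac\eta6s_t$.

In case (a), line 4 projects $z_t-\nabla f_t(x_t)/\mu$ onto $\mathcal X$, and setting $\mu=0$ would give OFW.

**Remark 1 (Why the Anchor Helps).** Consider a constant gradient $g$, away from the boundary. The decision settles at distance $5\|g\|/(6\mu)$ ahead of the anchor, so it gains order $\|g\|^2/\mu$ per step over the anchor. Its movement costs order $\lambda\eta\|g\|/\mu$ per step. The net cost is $O(\lambda^2\eta^2/\mu)$ however large $g$ is, which explains the middle term of (4).

**Remark 2 (Tuning with Known Variation).** Suppose $D_T>0$ and $C_T$ are known. Take $\eta=\min\{1/2,(D_T/(\lambda^2T))^{1/4}\}$. Then

$$\Xi\triangleq\lambda^2\eta T+D_T/\eta^3\le2\lambda^{3/2}T^{3/4}D_T^{1/4}+16D_T.$$

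With $\mu/\eta=\max\{2L,\sqrt{\Xi/(D(D+C_T))}\}$, eq. (4) gives

$$\mathrm{Reg}_T=O\Big(\sqrt{D(D+C_T)}\,\big(\lambda^{3/4}T^{3/8}D_T^{1/8}+\sqrt{D_T}\big)+LD(D+C_T)\Big).$$

As $\lambda\to0$, this becomes the rate of Zhao et al. (2020).

### 4.2 Meta-AFW Algorithm

Let $\Lambda\triangleq\max\{\lambda,G,2LD\}$. We divide decisions by $D$ and losses by $\Lambda D$, so that in this subsection $D=\Lambda=1$. We use the following notation:

- $\mathcal H$ is the set of pairs $i=(n,k)$ of powers of two with $1\le k\le n\le T$.
- Base-learner $i=(n,k)$ runs AFW with $\eta_i=n/(2T)$ and $\mu_i=\eta_i\sqrt{n/k}$. It forms its models at its own decisions $x_{t,i}$, and $x_{0,i}=x_0$.
- Its surrogate loss is
$$\ell_{t,i}\triangleq f_t(x_{t,i})-\min_{i'\in\mathcal H}f_t(x_{t,i'})+\|x_{t,i}-x_{t-1,i}\|\in[0,2].$$
- For $j\ge1$, $\pi_j$ is the probability vector on $\mathcal H$ with $\pi_{j,(n,k)}\propto\frac1k\min\{n/4^j,\,4^j/n\}$.

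> **Algorithm 2: Meta-AFW.**
> **Input:** horizon $T$.
> 1. Set the phase $j=1$, the weights $p_1=\pi_1$, and the counter $\mathcal L=0$.
> 2. For $t=1,\dots,T$, execute lines 3–6.
> 3. Play $x_t=\sum_ip_{t,i}x_{t,i}$.
> 4. Compute $\ell_t$, add $\langle p_t,\ell_t\rangle$ to $\mathcal L$, and update every base-learner.
> 5. If $\mathcal L<4^j$, set $p_{t+1,i}\propto p_{t,i}\exp(-2^{-j}\ell_{t,i})$.
> 6. Otherwise, increase $j$ by one, and set $\mathcal L=0$ and $p_{t+1}=\pi_j$.

There are $O(\log^2T)$ base-learners, and they are never restarted.

**Remark 3 (A Tracking Learner Makes Adaptation Cheap).** By (4), one base-learner has regret $O(1+\sqrt{TV_T})$ against *every* comparator sequence. Its total surrogate loss is therefore of that order. Hedge's overhead, including its movement, scales with the square root of that total. This resolves Challenge III even when another base-learner is the one we want to match.

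## 5 Dynamic Regret Guarantees of Meta-AFW

We return to the original units and define:

- $\kappa\triangleq1+C_T/D$;
- $N_V\triangleq\max\{1,(TV_T/(\Lambda D))^{1/2}\}$ and $N_D\triangleq\max\{1,(T^3D_T/\Lambda^2)^{1/4}\}$;
- $\rho\triangleq\min\{\sqrt{\kappa N_D},\ \kappa^{1/3}N_V^{2/3},\ N_D,\ N_V\}$.

**Theorem 2 (Dynamic Regret Bound of Meta-AFW).** *There is an absolute constant $c$ such that, under Assumptions 1–3, Meta-AFW satisfies*

$$\mathrm{Reg}_T\le c\,\Lambda D\,\rho$$

*for every loss sequence and every comparator sequence.*

**Theorem 3 (Matching Lower Bound).** *Fix $\lambda,G,D>0$ and budgets $\mathcal V,\mathcal D,\mathcal C$. Define $\kappa,N_V,N_D,\rho$ with $(\mathcal V,\mathcal D,\mathcal C,\lambda)$ in place of $(V_T,D_T,C_T,\Lambda)$. Suppose that*

$$N_V\ge448,\qquad448\le N_D\le T\min\{1,G/\lambda\}.$$

*Then there is a cube $\mathcal X$ of diameter $D$ with the following property. For every randomized algorithm, there are linear $G$-Lipschitz losses with $V_T\le\mathcal V$ and $D_T\le\mathcal D$, and comparators with $C_T\le\mathcal C$, such that*

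$$\mathbb E[\mathrm{Reg}_T]-\lambda C_T\ge c'\lambda D\rho,$$

*where $c'>0$ is an absolute constant. This holds even if $f_t$ is revealed before $x_t$ is chosen. If $\mathcal V=\infty$, then $\mathcal X$ can be an interval.*

The proofs are in Appendices B and C.

**Remark 4 (Optimality).** The two bounds differ by a factor $O(\Lambda/\lambda)$, which is an absolute constant when $\lambda\ge\max\{G,2LD\}$. For $\lambda=G=D=1$ and large $T$, Theorem 3 covers all $\mathcal C\ge0$, $\mathcal V\ge1$, and $1\le\mathcal D\le T$. Since $D_T\le4T$ always, this establishes (2). Theorem 3 subtracts $\lambda C_T$, so the rate is the same whether or not the comparator pays for its own movement.

## 6 Application to Learning with Memory and Non-Stochastic Control

### 6.1 OCO with Memory

Let the loss at step $t$ be $\phi_t(x_{t-m},\dots,x_t)$, where $\phi_t$ is $L_m$-Lipschitz in each argument. Suppose that the unary losses $f_t(x)\triangleq\phi_t(x,\dots,x)$ satisfy Assumptions 2–3. Set $x_t=x_0$ and $v_t=v_1$ for $t\le0$.

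**Corollary 1 (Regret with Memory).** *Meta-AFW, run on the unary losses with $\lambda=m^2L_m$, satisfies*

$$\sum_{t=1}^T\phi_t(x_{t-m},\dots,x_t)-\sum_{t=1}^T\phi_t(v_{t-m},\dots,v_t)\le c\Lambda D\rho+\lambda C_T.$$

*Proof.* As in Anava et al. (2015), $|\phi_t(x_{t-m},\dots,x_t)-f_t(x_t)|\le L_m\sum_{i=1}^m\|x_t-x_{t-i}\|$. These errors sum to at most $\lambda\sum_t\|x_t-x_{t-1}\|$. The same holds for the comparators. Now apply Theorem 2. ∎

Switching costs are a special case of memory $m=1$. By Theorem 3, for fixed $m$ and fixed problem constants, the rate is thus optimal whenever $\kappa\le\min\{N_V,N_D\}$, since then $C_T\le D\rho$.

### 6.2 The Non-Stochastic Control Problem

Consider a known system $y_{t+1}=Ay_t+Bu_t+w_t$ with observed state and $y_1=0$. The disturbances are arbitrary subject to $\|w_t\|\le W$, and $w_t=0$ for $t\le0$. A cost $c_t(y,u)$ is revealed after $u_t$ is chosen.

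**Assumption 4 (Stabilizing Gain and Lipschitz Costs).** A gain $K$ is known with $\|(A-BK)^i\|_{\rm op}\le S\gamma^i$ for all $i\ge0$, where $0<\gamma<1$. Each $c_t$ is jointly convex and $G_c$-Lipschitz.

We use the Disturbance-Action Control (DAC) policies of Agarwal et al. (2019):

$$u_t=-Ky_t+M_t\omega_t,\qquad\omega_t\triangleq(w_{t-1},\dots,w_{t-H}).$$

Here $M_t$ lies in a compact convex set $\mathcal M$ of matrices with Frobenius norm at most $R$. Let $\zeta_t(M)$ be the pair $(y_t,u_t)$ obtained by using the same $M$ at all steps. Let $\mathcal Z\triangleq\{\zeta_t(M):t\le T,\ M\in\mathcal M\}$. With $c_0\equiv0$, the *variation of the environment* is

$$U_T\triangleq\sum_{t=1}^T\Big(\|w_t-w_{t-1}\|+\sup_{\mathcal Z}|c_t-c_{t-1}|\Big).$$

Our controller chooses $M_t$ by running Meta-AFW on $f_t(M)\triangleq c_t(\zeta_t(M))$, with the constants given in Appendix D.

### 6.3 Regret Guarantee of the Controller

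**Theorem 4 (Policy Regret Bound).** *Under Assumption 4, the controller's total cost exceeds that of any sequence of DAC policies with Frobenius path length $C_T$ by at most*

$$O\Big(\min\Big\{\sqrt{(1+C_T)T},\ \big((1+C_T)\,T(1+U_T)\big)^{1/3}\Big\}+C_T\Big).$$

*The hidden constant depends only on $H,R,W,G_c,S,\gamma,\|B\|_{\rm op},\|K\|_{\rm op}$. For $C_T=0$ and any budget of at least $3$ on $U_T$, no controller with bounded inputs improves this order uniformly over dimensions and sets $\mathcal M$.*

**Remark 5 (Comparison with the Worst-Case Rate).** Against a fixed policy, Theorem 4 improves the usual $\sqrt T$ rate whenever $U_T=o(\sqrt T)$. It requires no smoothness, strong convexity, or forecasts.

## 7 Conclusion

We determined the minimax dynamic regret of OCO with switching costs in terms of the loss variation, the gradient variation, and the path length (Theorems 2 and 3). The optimal algorithm localizes the Frank-Wolfe step around a slow anchor, and it yields rates below $\sqrt T$ for learning with memory and for control (Corollary 1 and Theorem 4).

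Unlike OFW, our algorithms use projections or proximal steps. Two questions also remain. The lower bound for $V_T$ uses a dimension that grows with $T$, so the fixed-dimension rate for $V_T$ is not settled here; the rate for $D_T$ is tight already in dimension one. And we do not know whether one gradient per step suffices without tuning.

## A Dynamic Regret Analysis of AFW

All minima are over $\mathcal X$. Let $\beta\triangleq\eta/6$, and define

$$F_t(x)\triangleq f_t(x)+\tfrac\mu2\|x-z_t\|^2,\qquad\hat F_t(x)\triangleq h_t(x)+\tfrac\mu2\|x-z_t\|^2,$$

$$\Psi_t\triangleq F_t(x_t)-\min F_t,\qquad\Gamma_t\triangleq\hat F_t(x_t)-\hat F_t(s_t),\qquad Z_t\triangleq\tfrac\mu2\|s_t-z_t\|^2.$$

By (3), $\hat F_t\le F_t$ with equality at $x_t$. Hence $0\le\Psi_t\le\Gamma_t$. Since $s_t$ minimizes the $\mu$-strongly convex function $\hat F_t$,

$$\hat F_t(v)\ge\hat F_t(s_t)+\tfrac\mu2\|v-s_t\|^2\quad\text{for all }v\in\mathcal X.\tag{5}$$

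Write $E\triangleq\min\{4V_T/\eta,\ 12D_T/(\mu\eta^2)\}$.

### A.1 Proof of Theorem 1

Applying (5) with $v=v_t$, and using $h_t\le f_t$, gives

$$f_t(x_t)\le\hat F_t(x_t)=\Gamma_t+\hat F_t(s_t)\le\Gamma_t+f_t(v_t)+\tfrac\mu2\big(\|v_t-z_t\|^2-\|v_t-s_t\|^2\big).$$

Young's inequality and (5) with $v=x_t$ give

$$\lambda\|x_{t+1}-x_t\|=\lambda\eta\|s_t-x_t\|\le\tfrac\mu2\|s_t-x_t\|^2+\frac{\lambda^2\eta^2}{2\mu}\le\Gamma_t+\frac{\lambda^2\eta^2}{2\mu}.$$

Sum both inequalities over $t$, and recall that $x_1=x_0$. Lemma 2 below states that $2\sum_t\Gamma_t\le E+\frac23\sum_tZ_t$. Therefore

$$\mathrm{Reg}_T\le E+\frac{\lambda^2\eta^2T}{2\mu}+\sum_{t=1}^TQ_t,\qquad Q_t\triangleq\tfrac\mu2\big(\|v_t-z_t\|^2-\|v_t-s_t\|^2\big)+\tfrac23Z_t.$$

We bound $\sum_tQ_t$ in two ways. First, $Q_t\le\mu D^2/2+\mu D^2/3\le\mu D^2$.

Second, line 6 of Algorithm 1 gives the identity

$$\|v_t-z_{t+1}\|^2=(1-\beta)\|v_t-z_t\|^2+\beta\|v_t-s_t\|^2-\beta(1-\beta)\|s_t-z_t\|^2.$$

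It follows that

$$Q_t=\frac{\mu}{2\beta}\big(\|v_t-z_t\|^2-\|v_t-z_{t+1}\|^2\big)-\big(\tfrac13-\beta\big)Z_t.$$

We may drop the last term because $\beta\le1/12$. For $t\ge2$, we have $\|v_t-z_t\|^2-\|v_{t-1}-z_t\|^2\le2D\|v_t-v_{t-1}\|$. Telescoping gives $\sum_tQ_t\le\frac{3\mu}\eta(D^2+2DC_T)$. This proves (4). ∎

### A.2 Supporting Lemmas

**Lemma 1 (Perturbation of a Regularized Gap).** *Let $F$ be continuous and $\mu$-strongly convex on $\mathcal X$. Let $F'=F+e+e'$, where $e$ is $\varepsilon$-Lipschitz and $e'$ is continuous with oscillation at most $\delta$. For $x\in\mathcal X$, put $\psi=F(x)-\min F$. Then, for $0<\eta\le1$,*

$$F'(x)-\min F'\le\Big(1+\frac\eta2\Big)\psi+\frac{3\varepsilon^2}{2\mu\eta}+\delta.$$

*Proof.* Let $x^\star$ minimize $F$. Strong convexity gives $F(y)\ge F(x^\star)+\frac\mu2\|y-x^\star\|^2$ for all $y\in\mathcal X$. In particular, $\|x-x^\star\|\le\sqrt{2\psi/\mu}$. For every $y\in\mathcal X$,

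$$\begin{aligned}F'(x)-F'(y)&\le\psi-\tfrac\mu2\|y-x^\star\|^2+\varepsilon\|x-x^\star\|+\varepsilon\|y-x^\star\|+\delta\\&\le\psi+\varepsilon\sqrt{2\psi/\mu}+\frac{\varepsilon^2}{2\mu}+\delta.\end{aligned}$$

Now use $\varepsilon\sqrt{2\psi/\mu}\le\eta\psi/2+\varepsilon^2/(\mu\eta)$ and $\eta\le1$. ∎

The next lemma is the localized counterpart of the descent relation in Zhou et al. (2023, Lemma 1), which in turn follows Kalhan et al. (2021).

**Lemma 2 (Localized Descent).** *Under the conditions of Theorem 1, $2\sum_{t=1}^T\Gamma_t\le E+\frac23\sum_{t=1}^TZ_t$.*

*Proof.* By (3), the strong convexity of $\hat F_t$, and $\mu(1-\eta)\ge L\eta$,

$$\begin{aligned}F_t(x_{t+1})&\le(1-\eta)\hat F_t(x_t)+\eta\hat F_t(s_t)-\tfrac\eta2\big(\mu(1-\eta)-L\eta\big)\|s_t-x_t\|^2\\&\le F_t(x_t)-\eta\Gamma_t.\end{aligned}$$

Thus $\psi_t\triangleq F_t(x_{t+1})-\min F_t$ satisfies $\psi_t\le\Psi_t-\eta\Gamma_t$, and hence also $\psi_t\le\Gamma_t$. Consequently,

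$$(1+\eta/2)\psi_t\le\Psi_t-\eta\Gamma_t/2.$$

Set $f_{T+1}=f_T$. Choose either $(\delta'_t,\sigma'_t)=(\delta_t,0)$ for all $t$, or $(\delta'_t,\sigma'_t)=(0,\sigma_t)$ for all $t$. The difference $F_{t+1}-F_t$ is $f_{t+1}-f_t$ plus an affine function whose slope has norm $\mu\|z_{t+1}-z_t\|=\beta\sqrt{2\mu Z_t}$. Lemma 1 therefore applies at $x_{t+1}$ with

$$\delta=\delta'_{t+1},\qquad\varepsilon^2=\big(\sigma'_{t+1}+\beta\sqrt{2\mu Z_t}\big)^2\le2(\sigma'_{t+1})^2+4\mu\beta^2Z_t.$$

Since $6\beta^2/\eta=\eta/6$, it gives

$$\Psi_{t+1}\le\Psi_t-\frac\eta2\Gamma_t+\frac\eta6Z_t+\delta'_{t+1}+\frac{3(\sigma'_{t+1})^2}{\mu\eta}.$$

Lemma 1 with $F=\frac\mu2\|\cdot-z_1\|^2$ and $x=x_1=z_1$ also gives $\Psi_1\le\delta'_1+3(\sigma'_1)^2/(\mu\eta)$. Sum over $t=1,\dots,T$, use $\Psi_{T+1}\ge0$, and multiply by $4/\eta$:

$$2\sum_t\Gamma_t\le\frac23\sum_tZ_t+\frac4\eta\sum_t\delta'_t+\frac{12}{\mu\eta^2}\sum_t(\sigma'_t)^2.$$

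The two choices of $(\delta'_t,\sigma'_t)$ give the two entries of $E$. ∎

## B Dynamic Regret Analysis of Meta-AFW

We prove Theorem 2. The rescaling of Section 4.2 divides regret by $\Lambda D$ and preserves $\kappa,N_V,N_D$. We may therefore assume $D=\Lambda=1$. We may also assume $\lambda=1$, because (1) increases with $\lambda$ and the rescaled algorithm does not depend on it.

Since $\delta_t\le\sigma_t\le2$, we have $V_T\le\sqrt{TD_T}$ and $D_T\le4T$. Hence $1\le N_V\le N_D\le2T$. For $\nu\in[1,2T]$, let $[\nu]$ be the largest power of two not exceeding $\min\{\nu,T\}$. Then $[\nu]$ is nondecreasing in $\nu$, and $\nu/4\le[\nu]\le\nu$.

**Base-regret bound.** Every base-learner has $\eta_i\le1/2$ and $\mu_i\ge\eta_i\ge2L\eta_i$. By Theorem 1, the regret of $(n,k)$ satisfies

$$\mathrm{Reg}^{(n,k)}\le\min\Big\{6\kappa,\frac n2\Big\}\sqrt{\frac nk}+\frac{\sqrt{nk}}4+\min\Big\{\frac{8N_V^2}{n},\ 96\Big(\frac{N_D}n\Big)^4\sqrt{nk}\Big\}.\tag{6}$$

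Let $i_0\triangleq([N_V],[N_V])$. By (6), its regret is at most $33N_V$ against every comparator sequence. Taking $v_t$ to be a base decision with the smallest value of $f_t$ gives

$$\sum_{t=1}^T\ell_{t,i_0}\le33N_V.\tag{7}$$

Now fix the comparators of the theorem. We claim that some $i^*=(n,k)\in\mathcal H$ satisfies

$$\mathrm{Reg}^{i^*}=O(\rho),\qquad n\ge N_V/4,\qquad\sqrt{nk}\le\rho.\tag{8}$$

If $\kappa\ge N_V$, then $\rho=N_V$, and $i^*=i_0$ works.

Otherwise, let $\nu\triangleq\min\{N_D,N_V^{4/3}\kappa^{-1/3}\}$. Then $\kappa<N_V\le\nu\le2T$ and $\rho=\sqrt{\kappa\nu}$. Take $n=[\nu]$ and $k=[\kappa]$. The first two terms of (6) are at most $12\rho$ and $\rho/4$. The third is at most $96\cdot4^4\rho$ if $\nu=N_D$, and at most $32N_V^2/\nu=32\rho$ otherwise. This proves (8).

**Meta-regret bound.** Set $p_0=p_1$. Since $\mathcal X$ has diameter at most one,

$$\|x_t-x_{t-1}\|\le\sum_ip_{t,i}\|x_{t,i}-x_{t-1,i}\|+\tfrac12\|p_t-p_{t-1}\|_1.$$

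Together with Jensen's inequality, this gives, for every $i$,

$$\mathrm{Reg}_T\le\mathrm{Reg}^i+\sum_{t=1}^T\Big(\langle p_t,\ell_t\rangle-\ell_{t,i}+\tfrac12\|p_{t+1}-p_t\|_1\Big).\tag{9}$$

Let $I_j$ be the steps of phase $j$, let $\epsilon=2^{-j}$, and let $\mathcal L_j\triangleq\sum_{t\in I_j}\langle p_t,\ell_t\rangle$. The stopping rule gives $\mathcal L_j\le4^j+2$, so $\epsilon\mathcal L_j\le2^j+1$.

For $\ell\in[0,2]$, we have $e^{-\epsilon\ell}\le1-\epsilon(1-\epsilon)\ell$. Hence

$$\pi_{j,i}\exp\Big(-\epsilon\sum_{t\in I_j}\ell_{t,i}\Big)\le\prod_{t\in I_j}\sum_{i'}p_{t,i'}e^{-\epsilon\ell_{t,i'}}\le e^{-\epsilon(1-\epsilon)\mathcal L_j}.$$

Taking logarithms gives $\mathcal L_j-\sum_{t\in I_j}\ell_{t,i}\le2^j\ln(1/\pi_{j,i})+\epsilon\mathcal L_j$.

The surrogate losses are nonnegative, so each update in line 5 satisfies $p_{t+1,i}\ge p_{t,i}(1-\epsilon\ell_{t,i})$. Therefore

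$$\tfrac12\|p_{t+1}-p_t\|_1=\sum_i(p_{t,i}-p_{t+1,i})_+\le\epsilon\langle p_t,\ell_t\rangle.$$

The reset in line 6 contributes at most $1$. Thus phase $j$ contributes at most $2^j\ln(1/\pi_{j,i})+2\epsilon\mathcal L_j+1\le2^j(\ln(1/\pi_{j,i})+4)$ to the sum in (9).

Over powers of two, $\sum_k1/k\le2$ and $\sum_n\min\{n/4^j,4^j/n\}\le3$. The normalizer of $\pi_j$ is therefore at most $6$. For $i=(n,k)$, the contribution of phase $j$ is then at most

$$2^j\big(6+\ln k+|\ln(n/4^j)|\big).\tag{10}$$

**Number of phases.** If phase $j$ ends with a reset, then $\mathcal L_j\ge4^j$. Applying (10) to $i_0$ and using (7) gives

$$4^j\le33N_V+2^j(6+2\ln N_V+j\ln4).$$

Suppose $2^j\ge\sqrt{N_V}$. Divide by $2^j$, and use $2\ln N_V\le4\sqrt{N_V}$ and $j\ln4\le2^{j-1}+1$. This gives $2^j\le88\sqrt{N_V}$, which also holds trivially if $2^j<\sqrt{N_V}$. The last phase $J$ therefore satisfies $2^J\le176\sqrt{N_V}$.

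**Dynamic regret bound.** Take $i^*=(n,k)$ from (8), and put $q_j\triangleq2^j/\sqrt n$. The $q_j$ form a geometric sequence with $q_J\le352$. On $(0,352]$, both $q$ and $q|\ln q|$ are $O(\sqrt q)$. The sum of (10) over all phases is therefore

$$\sqrt n\sum_{j=1}^Jq_j\big(6+\ln k+2|\ln q_j|\big)=O\big(\sqrt n\,(1+\ln k)\big)=O\big(\sqrt{nk}\big)=O(\rho).$$

All constants are absolute. Combining this with (8) and (9) proves Theorem 2. ∎

## C Lower Bound Analysis

### C.1 Proof of Theorem 3

We apply Lemma 3 below with

$$k=\Big\lfloor\min\Big\{\kappa,\frac{N_D}{448},\frac{N_V}{448}\Big\}\Big\rfloor,\qquad b=\Big\lfloor\min\Big\{\frac{N_D}{7k},\Big(\frac{N_V}{7k}\Big)^{4/3}\Big\}\Big\rfloor,\qquad r=\Big\lfloor\frac T{kb}\Big\rfloor.$$

The hypotheses give $k\ge1$, $b\ge64$, and $kb\le N_D/7\le T\min\{1,G/\lambda\}/7$. Hence $r\ge T/(2kb)\ge2\lambda/G$, so the lemma applies. Its instances respect all three budgets:

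$$D_T\le\frac{2304\lambda^2(kb)^4}{T^3}\le\frac{2304}{2401}\mathcal D,\qquad V_T\le\frac{6\lambda Dk^2b^{3/2}}T\le\frac6{49}\mathcal V,\qquad C_T\le(k-1)D\le\mathcal C.$$

It remains to show that $k\sqrt b=\Omega(\rho)$. If $\kappa$ attains the minimum defining $k$, then $k\ge\kappa/2$, and

$$k\sqrt b=\Omega\big(\min\{\sqrt{kN_D},\,k^{1/3}N_V^{2/3}\}\big)=\Omega(\rho).$$

Otherwise, $k\ge\min\{N_D,N_V\}/896\ge\rho/896$.

Lemma 3 bounds an average over instances, so some fixed instance achieves the bound. When $\mathcal V=\infty$, we use the lemma's interval version. ∎

### C.2 The Hard Instances

The losses arrive in smooth pulses with random signs. Each pulse is easy to predict once it starts, but its total mass is only $\lambda$, so reacting to it costs at least as much as it earns.

**Lemma 3 (Random Pulses).** *Let $k\ge1$, $b\ge64$, and $r\ge2\lambda/G$ be integers with $kbr\le T$. Let $\mathcal X=[-a,a]^b$ with $a=D/(2\sqrt b)$. There are random linear $G$-Lipschitz losses and comparators that always satisfy*

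$$D_T\le\frac{144\lambda^2T}{r^4},\qquad V_T\le\frac{3\lambda Dk\sqrt b}{r},\qquad C_T\le(k-1)D,$$

*and on which every algorithm has $\mathbb E[\mathrm{Reg}_T-\lambda C_T]\ge\lambda Dk\sqrt b/8$, even if it sees $f_t$ before choosing $x_t$. Apart from the bound on $V_T$, the same holds on $\mathcal X=[-D/2,D/2]$.*

*Proof.* **Construction.** Define the pulse

$$\alpha_i\triangleq\frac{6\lambda\,i(r+1-i)}{r(r+1)(r+2)},\qquad i=0,\dots,r+1.$$

It is nonnegative and unimodal, and it satisfies

$$\alpha_0=\alpha_{r+1}=0,\qquad\sum_i\alpha_i=\lambda,\qquad\max_i\alpha_i\le\frac{3\lambda}{2r}\le G,\qquad|\alpha_i-\alpha_{i-1}|\le\frac{6\lambda}{r^2}.$$

Split the first $kbr$ steps into $k$ segments, each made of $b$ blocks of $r$ steps. Give every block an independent uniform sign $\xi$. At the $i$-th step of the $j$-th block of a segment, let $f_t(x)=\langle g_t,x\rangle$ with $g_t=\xi\alpha_ie_j$. Set $g_t=0$ after step $kbr$.

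**Variations.** At every step, including block boundaries, $\|g_t-g_{t-1}\|\le12\lambda/r^2$. This gives the bound on $D_T$. On the cube, $\delta_t=2a\|g_t-g_{t-1}\|_1$, and each pulse has total variation at most $3\lambda/r$. Hence $V_T\le2a\cdot kb\cdot3\lambda/r=3\lambda Dk\sqrt b/r$.

**The optimizer's cost.** Consider a block with steps $\tau+1,\dots,\tau+r$, and let $\chi=\sum_{i=1}^r\|x_{\tau+i}-x_{\tau+i-1}\|$. Every decision in the block is within distance $\chi$ of $x_\tau$. The optimizer's cost in the block is therefore

$$\sum_{i=1}^r\xi\alpha_i\langle e_j,x_{\tau+i}\rangle+\lambda\chi\ \ge\ \lambda\xi\langle e_j,x_\tau\rangle-\lambda\chi+\lambda\chi\ =\ \lambda\xi\langle e_j,x_\tau\rangle.$$

The point $x_\tau$ is independent of $\xi$, even if it depends on $f_\tau$. Thus the optimizer's expected total cost is nonnegative.

**The comparator's cost.** In each segment, play the vertex $-a(\xi_1,\dots,\xi_b)$ given by that segment's signs, and stay there after the last segment. Then $C_T\le(k-1)D$, and the loss per segment is $-\lambda ab=-\lambda D\sqrt b/2$. Hence

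$$\mathbb E[\mathrm{Reg}_T-\lambda C_T]\ge\lambda Dk\big(\sqrt b/2-1\big)\ge\lambda Dk\sqrt b/8.$$

**The interval version.** Replace every $e_j$ by $1$. In each segment, let the comparator play $-\frac D2\operatorname{sign}(Y)$, where $Y=\sum_{j=1}^b\xi_j$. Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt{b/3}$. The lower bound becomes $\lambda Dk(\sqrt{b/12}-1)$, which is at least $\lambda Dk\sqrt b/8$ for $b\ge64$. ∎

## D Regret Analysis of Non-Stochastic Control

We prove Theorem 4. Below, $\|B\|$ and $\|K\|$ are operator norms, and distances in $\mathcal M$ are Frobenius distances. Let $\tilde A\triangleq A-BK$ and $\theta\triangleq(1+\|K\|)S/(1-\gamma)^2$.

**Reduction to switching costs.** Under any sequence of DAC policies,

$$y_t=\sum_{i=1}^{t-1}\tilde A^{i-1}\big(w_{t-i}+BM_{t-i}\omega_{t-i}\big),\qquad\|\omega_t\|\le W\sqrt H.\tag{11}$$

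Thus $\zeta_t(M)$ is affine in $M$. It is known at step $t$, since past disturbances can be recovered from the observed states. The function $f_t$ is convex and $G$-Lipschitz with $G=G_c(\theta\|B\|+1)W\sqrt H$, and Assumption 3(b) holds. By (11),

$$\|(y_t,u_t)-\zeta_t(M_t)\|\le(1+\|K\|)\|B\|W\sqrt H\sum_{i=1}^{t-1}S\gamma^{i-1}\|M_t-M_{t-i}\|.$$

Sum over $t$, and use $\sum_{i\ge1}i\gamma^{i-1}=(1-\gamma)^{-2}$. With $\lambda\triangleq G$, we obtain

$$\Big|\sum_tc_t(y_t,u_t)-\sum_tf_t(M_t)\Big|\le\lambda\sum_{t\ge2}\|M_t-M_{t-1}\|.$$

This holds for both the controller and the comparator. The policy regret is therefore at most $\mathrm{Reg}_T+\lambda C_T$.

**Variation of the losses.** Put $\zeta_0\equiv0$. For a constant $M$, subtract (11) at consecutive steps. The result is the same convolution, applied to the increments of $w$ and $\omega$. Since $\sum_t\|\omega_t-\omega_{t-1}\|\le H\sum_t\|w_t-w_{t-1}\|$,

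$$\sum_t\sup_{M\in\mathcal M}\|\zeta_t(M)-\zeta_{t-1}(M)\|\le\big(\theta(1+\|B\|RH)+RH\big)\sum_t\|w_t-w_{t-1}\|.$$

Moreover,

$$|f_t(M)-f_{t-1}(M)|\le\sup_{\mathcal Z}|c_t-c_{t-1}|+G_c\|\zeta_t(M)-\zeta_{t-1}(M)\|.$$

Hence $V_T=O(U_T)$. Theorem 2, with $D=2R$ and $N_D\le2T$, gives the upper bound.

**Lower bound.** Let the budget on $U_T$ be $\mathcal U\ge3$, and let $T$ be large. Take the cube $\mathcal X\subset\mathbb R^b$ and the vectors $g_t$ from Appendix C, with $\lambda=G=D=1$, $\mathcal C=0$, $\mathcal D=T$, and $\mathcal V=\mathcal U-2$. Write the state as $y=(y',y'')\in\mathbb R^b\times\mathbb R$, and let $e=(0,1)$. Define

$$A=0,\quad Bu=(u,0),\quad K=0,\quad H=1,\quad w_t=e\ \ (t\ge1),$$

$$\mathcal M=\{ve^\top:v\in\mathcal X\},\qquad c_t(y,u)=\langle g_t,u\rangle+\|u-y'\|.$$

All parameters in Theorem 4 are bounded by absolute constants, and $U_T\le V_T+2\le\mathcal U$.

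We have $y'_t=u_{t-1}$, where $u_0=0$. Any controller's cost is thus the switching-cost objective with $x_t=u_t$. The block argument in Lemma 3 does not require $x_t\in\mathcal X$, so the controller's expected cost is nonnegative.

The policy $ve^\top$ plays $0$ at step 1 and $v$ afterwards. Its cost is at most $\sum_t\langle g_t,v\rangle+1$. Choosing $v$ as the comparator in Lemma 3 gives expected regret $\Omega(\min\{\sqrt T,(T\mathcal U)^{1/3}\})$. ∎
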